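# SQM: Periodic Channel Assignment with the Optimal Deadline Exponent under Smooth Block Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** The offloading algorithm TODG of Yue et al. holds each device–channel matching for $\delta$ slots. We ask how much traffic any such periodic policy must drop under a hard deadline $\tau$, when a scheduler that re-matches in every slot would drop none. Capacities are assumed constant within a period and, given the past, independent with bounded density on the logarithmic scale, apart from outages. Their laws and the arrivals are otherwise adversarial. For a fixed network with at least two devices and fast servers, and for $\delta\ge2$, we prove that the optimal worst-case loss rate is $\Theta((\delta/\tau)^{2/3})$. Without the density assumption the exponent is $1/2$. The optimal order is attained by replacing the backlogs in the matching weights with their squares, and no smaller power works in our algorithm. With $N$ devices and $L\le\sqrt N$ channels, the bounds match up to an absolute constant in all parameters. The upper bound extends to arbitrary servers by simulating a per-slot policy.

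## 1 Introduction

Offloading tasks to edge servers requires a matching between devices and wireless channels. Computing and signalling that matching in every slot is expensive. Yue et al. [1] therefore introduced a *$\delta$-periodic strategy*, which keeps the matching for $\delta$ slots, and combined it with task dropping to meet hard deadlines.

Their analysis does not determine the cost of this strategy. Theorem 2 of [1] charges $(\delta-1)G/(2\epsilon)$ for it, where $G$ is proportional to the buffer size and $\epsilon$ is at most proportional to it. This term does not decrease as buffers and deadlines grow. The authors expect the real error to be much smaller when the weights change little between slots.

We study the case most favorable to that intuition, in which capacities stay fixed during each period. A held matching is then stale only because new tasks arrive. Arrivals perturb the weights slightly, which matters only when two matchings are nearly tied. Since random fading makes near-ties rare, we ask: *does the randomness of the channel reduce the price of holding a matching, and by how much?*

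Let $H=\tau/\delta$, and let $\varphi$ be the density bound of Section 3. Define

$$\Lambda=\min\Big\{L,\ \sqrt{NL/H},\ N(\varphi L)^{1/3}H^{-2/3}\Big\}.\tag{1}$$

Let $\Lambda^+$ be the same minimum with its third term multiplied by $(1+L^2/N)^{1/3}$. Under the assumptions of Section 3, our contributions are as follows.

- We give a deterministic algorithm, Squared-Queue Matching (SQM), that solves one matching per period and has loss rate at most $8\Lambda^+$.
- We prove that every $\delta$-periodic policy has worst-case loss rate $\Omega(\Lambda)$. The bounds match when $N\ge L^2$, and also when $H\le\varphi^2N^3/L$. For every fixed network they give the exponent $2/3$.
- We extend the upper bound to the two-stage system of [1], relative to any simulated causal policy. This uses extra buffer space and non-FIFO processing.
- We show that SQM with linear weights, the form used in TODG, can lose $\Omega(H^{-1/2})$ under the same assumptions, whatever its buffer size.

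Section 2 reviews earlier work, and Section 3 gives the model. Sections 4 and 5 present and analyze SQM. Section 6 compares weight functions, and Section 7 concludes.

## 2 Related Work

Neely [2] obtains worst-case delay guarantees on arbitrary sample paths using persistent virtual queues, on which TODG builds. Such drift arguments lose $O(1/V)$ with buffers of size $V$. Enforcing a deadline $\tau$ generally costs a further $O(V/\tau)$, and the two terms balance at $\tau^{-1/2}$. Kar, Luo and Sarkar [3] study infrequent channel measurements, with stability as the objective.

Andrews and Zhang [4] study adversarial rates and arrivals, and show that admissible traffic can destabilize every online scheduler. Liang and Modiano [5] bound the backlog of drift-plus-penalty by the square root of the horizon. They obtain bounded backlog by tracking when there are finitely many network states, which continuous fading excludes. Power weights are classical; see Stolyar [6].

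Our input model follows the smoothed analysis of Spielman and Teng [7]. The threshold argument in Lemma 2 comes from the isolation lemma [8] and its continuous form [9]. Gao et al. [10] use the small cost of near-ties to obtain cube-root regret in online allocation with i.i.d. requests. Our lower bound adapts the random-sign argument of online learning.

To our knowledge, the exponent $2/3$ for deadline-constrained scheduling and its dependence on network size are new. Table 1 summarizes the comparison.

**Table 1. Comparison with related work.**

| Work | Channels | Held matching | Hard deadline | Guarantee |
|---|---|---|---|---|
| [1] | i.i.d. | Yes | Yes | Gap bound does not vanish for $\delta\ge2$ |
| [2] | Arbitrary | No | Yes | Gap $O(1/V)$ with buffers $O(V)$ |
| [5] | Adversarial | No | No | Square-root backlog in general |
| This paper | Smooth block fading | Yes | Yes | Loss $\Theta((\delta/\tau)^{2/3})$ for a fixed network |

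## 3 System Model

There are $N\ge2$ devices, $L\le N$ channels and $M$ servers. Slots are grouped into periods of $\delta\ge2$ slots. The deadline is $\tau=H\delta$ for a positive integer $H$. Consecutive blocks of $H$ periods are called *epochs*. Tasks are divisible, and $x^+=\max\{x,0\}$.

### 3.1 Transmission Model

An *edge* $e=(n,l,m)$ lets device $n$ send up to $c_e\in[0,1]$ per slot to server $m$ over channel $l$. Any power limit is included in $c_e$. A *matching* is a set of edges that uses each device and each channel at most once.

**Assumption 1 (smooth block fading).** Capacities are constant within a period and are revealed at its start. Conditionally on all earlier inputs, they are independent and satisfy, for some $\varphi\ge1$,

$$\Pr\{u\le c_e\le(1+\eta)u\}\le\varphi\eta\qquad\text{for all }u,\eta>0.\tag{2}$$

The uniform law on $[0,1]$, used in the simulations of [1], has $\varphi=1$. Condition (2) is invariant under scaling and permits an atom at zero. Path loss and outages may therefore be chosen adversarially.

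Some restriction on variation within a period is necessary. Suppose that in each slot a random one of two devices receives a unit task and has the only usable link, of capacity one. Every periodic policy then loses at least $(1-1/\delta)/2$ per slot, whatever the deadline.

### 3.2 Task Buffer and Delay Model

Except in Section 5.3, servers process everything they receive at once. A device then uses its best server on each channel. The maximum of $M$ capacities satisfies (2) with $M\varphi$, so we take $M=1$ in this case.

A task that becomes available in slot $t$ must be sent by slot $t+\tau-1$. Otherwise it expires at the start of slot $t+\tau$.

**Assumption 2 (admissible arrivals).** In each slot, some matching can carry all tasks that become available in that slot.

Arrivals may depend on present and past capacities. A scheduler that re-matches in every slot has no loss and no queueing, so all loss is attributable to periodicity.

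### 3.3 Periodic Assignment Problem

A *$\delta$-periodic policy* chooses a matching in the first slot of each period, after seeing that slot's inputs, and keeps it throughout the period. It may randomize. Its *loss rate* is the upper limit of the expected amount dropped or expired per slot. We study

$$\Pi=\inf_{\text{policies}}\ \sup_{\text{inputs}}\ \text{loss rate},$$

where inputs satisfy Assumptions 1 and 2 and are independent of the policy's random bits.

## 4 SQM: Squared-Queue Matching

### 4.1 The Algorithm

We keep one queue $q=(n,m)$ per device–server pair, since Section 5.3 needs this generality. For $M=1$ these are the device buffers. Edge $e=(n,l,m)$ serves queue $q(e)=(n,m)$.

**Algorithm 1 (SQM with buffer parameter $B\ge1$).** In every period:

1. Let $\delta X_q$ be the backlog carried into the period. Set $w_e=X_{q(e)}^2c_e$.
2. Choose a maximum-weight matching $\mu$ among edges of positive weight. Break ties by a fixed order on matchings.
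3. Serve the matched queues in FIFO order for $\delta$ slots. Remove tasks as they expire.
4. Trim every queue to at most $B\delta$.

### 4.2 Drift Decomposition

Let $W(\nu)$ be the weight of a matching $\nu$. For $f\notin\mu$, define

$$\gamma_f=W(\mu)-\max\{W(\nu):f\in\nu\}\ge0.$$

Call an edge *anchored* if its device is matched by $\mu$. Our Lyapunov function is

$$\Psi(X)=\tfrac13\sum_q(X_q^+)^3.$$

The following lemma bounds the drift by contributions from nearly optimal edges.

**Lemma 1.** *Let $\delta Y$ be the backlog just before trimming. Under Assumption 2, $\Psi(Y)-\Psi(X)\le5LB$, and*

$$\Psi(Y)-\Psi(X)\le\frac{13L}{3}+\frac14\sum_{f\notin\mu}\big(10\sqrt{w_f}-\gamma_f\big)^++\frac1{4L}\sum_{\substack{f\notin\mu\\ f\text{ anchored}}}\big(10L\sqrt{w_f}-\gamma_f\big)^+.\tag{3}$$

*Proof.* Let $s^\nu$ be the vector of service rates of matching $\nu$, and let $\delta a$ be the period's arrivals. Then $Y\le(X-s^\mu)^++a$, and each $a_q\le1$. At most $L$ queues have $X_q<s^\mu_q$. Hence

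$$\Psi(Y)\le\Psi(X+a-s^\mu)+L/3.$$

By Assumption 2, $a$ is dominated by an average of vectors $s^\nu$. Since $\Psi$ is convex and nondecreasing, some matching $\nu$ satisfies $\Psi(X+a-s^\mu)\le\Psi(X+d)$, where $d=s^\nu-s^\mu$.

Put $G=W(\mu)-W(\nu)\ge0$. As $|d_q|\le1$, Taylor's theorem gives

$$\Psi(X+d)-\Psi(X)\le-G+\sum_q(X_q+1)d_q^2\le-G+\sum_{e\in\mu\triangle\nu}(X_{q(e)}+1)c_e^2.\tag{4}$$

The last sum has at most $2L$ terms. The first claim follows from $2L(B+1)+L/3\le5LB$. Moreover, $X_{q(e)}c_e^2\le\sqrt{w_e}$, so (4) is at most

$$-G+2L+\sum_{e\in\mu\triangle\nu}\sqrt{w_e}.\tag{5}$$

We next remove the edges of $\mu$ from this sum. By duality for bipartite matching, there are numbers $y_v\ge0$ on devices and channels such that $y_n+y_l\ge w_{(n,l,m)}$ for every edge and $\sum_vy_v=W(\mu)$. For $f=(n,l,m)$, write $\sigma_f=y_n+y_l-w_f\ge0$. Then

$$G=\sum_{f\in\nu}\sigma_f+\sum_{v\text{ unmatched by }\nu}y_v.$$

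Each endpoint of an edge in $\mu\setminus\nu$ either lies on an edge of $\nu\setminus\mu$ or is unmatched by $\nu$. Let $V_0$ be the set of endpoints of the second kind, so $|V_0|\le2L$. Using $\sqrt{2\sigma}\le1+\sigma/2$ and $\sqrt y\le(1+y)/2$, we obtain

$$\sum_{e\in\mu\setminus\nu}\sqrt{w_e}\le\sum_{f\in\nu\setminus\mu}\sqrt{2(w_f+\sigma_f)}+\sum_{v\in V_0}\sqrt{y_v}\le\sqrt2\sum_{f\in\nu\setminus\mu}\sqrt{w_f}+\frac G2+2L.$$

Together with (5), this yields

$$\Psi(Y)-\Psi(X)\le\frac{13L}3+\frac52\sum_{f\in\nu\setminus\mu}\sqrt{w_f}-\frac G2.\tag{6}$$

Finally, split $\mu\triangle\nu$ into alternating paths and cycles $K$. Put $G_K=W(\mu)-W(\mu\triangle K)\ge0$. Then $G=\sum_KG_K$, and $G_K\ge\gamma_f$ for every $f\in K\cap\nu$.

Each component has at most one unanchored edge. Indeed, the device of such an edge is an end of a path, and a path whose two end edges lie in $\nu$ joins a device to a channel. Also, $|K\cap\nu|\le L$. Therefore

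$$\frac{G_K}2\ge\sum_{\substack{f\in K\cap\nu\\ f\text{ unanchored}}}\frac{\gamma_f}4+\sum_{\substack{f\in K\cap\nu\\ f\text{ anchored}}}\frac{\gamma_f}{4L}.$$

Substituting this into (6) proves (3). ∎

The right side of (3) does not involve the period's arrivals. They may therefore be chosen after the fading is observed.

## 5 Performance Analysis

We first bound the loss of SQM. We then prove the lower bound and treat arbitrary servers.

### 5.1 Loss of SQM

**Lemma 2.** *Under Assumptions 1 and 2, the expectation of $\Psi(Y)-\Psi(X)$, given the past, is at most*

$$D=52\,\varphi ML(N+L^2).$$

*Proof.* Condition on the past, which fixes $X$. Let $\mu^{-f}$ be the matching SQM would choose if $f$ were deleted, and put

$$\theta_f=W(\mu^{-f})-\max\{W(\nu\setminus\{f\}):f\in\nu\}.$$

Neither $\mu^{-f}$ nor $\theta_f$ depends on $c_f$. If $f\notin\mu$, then $\mu=\mu^{-f}$ and $\gamma_f=\theta_f-w_f\ge0$. For $\lambda>0$, define

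$$\Gamma_f(\lambda)=\big(\lambda\sqrt{w_f}-\theta_f+w_f\big)^+\,\mathbf 1\{w_f\le\theta_f\}.$$

We claim that

$$\mathbb E\{\Gamma_f(\lambda)\mid c_e,\ e\ne f\}\le2\varphi\lambda^2.\tag{7}$$

If $\theta_f\le4\lambda^2$, then $\Gamma_f(\lambda)\le2\lambda^2$. Otherwise $\Gamma_f(\lambda)\le\lambda\sqrt{\theta_f}$, and it vanishes unless

$$w_f\in\big[\theta_f-\lambda\sqrt{\theta_f},\ \theta_f\big].$$

The endpoints are positive and have ratio at most $1+2\lambda/\sqrt{\theta_f}$. Since $w_f$ is a fixed multiple of $c_f$, condition (2) bounds the probability of this event by $2\varphi\lambda/\sqrt{\theta_f}$. This proves (7).

There are $NLM$ edges. By (7), the second term of (3) has expectation at most $50\varphi NLM$.

For the third term, let $A_f$ be the event that $\mu^{-f}$ matches the device of $f$. This event does not depend on $c_f$, and it holds for every anchored $f\notin\mu$. Conversely, $A_f$ implies that $f$ is anchored, because either $f\in\mu$ or $\mu^{-f}=\mu$. At most $L^2M$ edges are anchored, so $\sum_f\Pr(A_f)\le L^2M$. The third term thus has expectation at most

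$$\frac1{4L}\cdot2\varphi(10L)^2\cdot L^2M=50\varphi L^3M.$$

Adding $13L/3$ and using $N+L^2\ge3$ completes the proof. ∎

**Lemma 3.** *Under Assumptions 1 and 2, the expected amount trimmed per slot during the first $b$ periods is at most $\min\{D/B^2,\,5L/B\}$, for every $b$. This remains true if further tasks are removed from the queues.*

*Proof.* Trimming an amount $\delta z$ reduces $\Psi$ by at least $B^2z$. Other removals do not increase $\Psi$, and they preserve the bound on $Y$ used in Lemma 1. Sum the drift bounds of Lemmas 1 and 2 over the periods, using that $\Psi$ starts at zero and stays nonnegative. ∎

**Theorem 1.** *With fast servers, under Assumptions 1 and 2, SQM has loss rate at most $8\Lambda^+$ for a value of $B$ depending only on $N,L,H,\varphi$.*

*Proof.* A task that expires is still queued at the end of the epoch in which it arrived. At most $NB\delta$ of each epoch's arrivals can therefore expire. By Lemma 3, the loss rate is at most

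$$\min\Big\{\frac D{B^2},\frac{5L}B\Big\}+\frac{NB}H.$$

Taking $B=(DH/N)^{1/3}\ge1$ gives

$$2D^{1/3}(N/H)^{2/3}\le8(1+L^2/N)^{1/3}N(\varphi L)^{1/3}H^{-2/3}.$$

If $LH\ge N$, taking $B=\sqrt{LH/N}$ gives $6\sqrt{NL/H}$. The loss rate never exceeds the arrival rate, which is at most $L$. This also covers the case $LH<N$, in which $L<\sqrt{NL/H}$. ∎

*Remark.* With no trimming and no deadline, Lemma 2 still gives $\mathbb E\Psi\le Db$ after $b$ periods. By Hölder's inequality, the expected total backlog is then at most $\delta(3DN^2b)^{1/3}$. Smooth fading thus gives cube-root backlog growth even without spare capacity.

### 5.2 Lower Bound for All Periodic Policies

**Theorem 2.** *For all $N\ge2$, $L\le N$, $\delta\ge2$, $H\ge1$ and $\varphi\ge1$, there is an input satisfying Assumptions 1 and 2 on which every $\delta$-periodic policy has loss rate at least $10^{-7}\Lambda$. The policy may know the input's law and have unlimited buffers.*

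*Proof.* Use $k=\min\{L,\lceil N/8\rceil\}\ge L/8$ channels, and give the others capacity zero. Put

$$\eta=\frac1{12}\min\Big\{1,\ \max\big\{\sqrt{N/(kH)},\ (\varphi kH)^{-1/3}\big\}\Big\}.\tag{8}$$

Active epochs alternate with outage epochs, in which all capacities and arrivals are zero. Every task unsent at the end of an active epoch is lost.

*Capacities.* Each device has a price $p_n$, reset to $1/2$ at the start of each active epoch. Prices will stay in $[1/4,3/4]$. In every active period, draw independent variables $h_{n,l}\in[0,1]$ with $\Pr\{h_{n,l}\le u\}=u^\varphi$, and set

$$c_{n,l}=\frac{h_{n,l}}{4p_n}\le1.$$

This law satisfies (2), because $1-(1+x)^{-\varphi}\le\varphi x$. Let $\mu^*$ be the maximum-weight matching for the weights $p_nc_{n,l}=h_{n,l}/4$. It is almost surely unique.

The *leader* and *runner-up* of channel $l$ are the devices with the two largest values $h_{n,l}$, denoted $h'_l>h''_l$. Let $R_l$ consist of the devices in the optimal matching of the other $k-1$ channels, together with the runners-up of those channels. Call $l$ *contested* if

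- (a) neither its leader nor its runner-up lies in $R_l$; and
- (b) $h'_l\ge1/2$ and $\ln(h'_l/h''_l)\le\eta/3$.

Under (a), $\mu^*$ consists of the optimal matching of the other channels and the leader's edge on $l$. Hence the runners-up of contested channels are unmatched by $\mu^*$. They are also distinct.

The identities of the top two devices are uniform, and independent of $(h'_l,h''_l)$ and $R_l$. Since $|R_l|\le2(k-1)\le N/4$, condition (a) has probability at least $1/2$ and is independent of (b).

The variables $-\varphi\ln h_{n,l}$ are independent standard exponentials. Their minimum and first spacing are independent exponentials of rates $N$ and $N-1$. Thus (b) has probability

$$(1-2^{-\varphi N})\big(1-e^{-\varphi(N-1)\eta/3}\big).$$

With $\chi=\min\{1,\varphi N\eta\}$, this lies between $3\chi/40$ and $\chi$. By symmetry, each device leads a contested channel with the same probability $\rho$, and

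$$\frac{3k\chi}{80}\le N\rho\le k\chi.\tag{9}$$

*Arrivals.* Call device $n$ *free* if $|p_n-1/2|<1/8$. For each contested channel with a free leader, toss an independent fair sign $\xi_l$.

In the first slot of the period, tasks arrive at full rate along $\mu^*$. The same holds in the other $\delta-1$ slots, except that the runner-up replaces the leader wherever $\xi_l=-1$. At the end of the period, add $\eta\xi_l$ to the leader's price.

Every slot's arrivals follow a matching, so Assumption 2 holds. Prices stay in $[1/4,3/4]$ because $\eta\le1/12$. They are determined by past inputs, so Assumption 1 holds.

*Loss per toss.* Let $U_n$ be the arrivals at device $n$ minus the service offered to it since the start of the active epoch. At the end of that epoch, its loss is at least

$$\sum_nU_n^+\ge p\cdot U.$$

Let $A$ and $S$ be the arrivals and offered service in one period, and let $\Delta p$ be the price change. The increment of $p\cdot U$ is

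$$p\cdot(A-S)+\Delta p\cdot(U-S)+\Delta p\cdot A.$$

Condition on the past, the current capacities and the policy's matching. The signs remain independent and fair, since the first slot does not reveal them. We bound the three terms in turn.

- By optimality of $\mu^*$, the value $p\cdot S$ is at most $\delta$ times its weight. A replacement lowers that weight by $(h'_l-h''_l)/4\le\eta/12$. The first term has mean at least $-(\delta-1)\eta/24$ per toss.
- The second term has mean zero.
- The leader $n$ of a contested channel has $c_{n,l}\ge1/6$. Each toss contributes $\eta(\delta-1)c_{n,l}/2\ge(\delta-1)\eta/12$ to the mean of the third term.

Each toss therefore adds at least $(\delta-1)\eta/24$ to $\mathbb E\{p\cdot U\}$.

*Number of tosses.* Each price is a martingale, so throughout the epoch

$$\mathbb E(p_n-1/2)^2\le\rho H\eta^2\le\min\{kH\eta^2/N,\ \varphi kH\eta^3\}\le1/144,$$

by (8) and (9). By Chebyshev's inequality, each device is free in each period with probability at least $1/2$. The current variables $h_{n,l}$ are independent of the past. The expected number of tosses in the epoch is thus at least $N\rho H/2$.

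Divide the expected loss by the $2H\delta$ slots of an active epoch and its outage. The loss rate is at least

$$\frac{N\rho\eta}{192}\ge\frac{k\min\{\eta,\varphi N\eta^2\}}{5120}\ge\frac{\min\{k,\sqrt{Nk/H},N(\varphi k)^{1/3}H^{-2/3}\}}{5120\cdot144}.$$

Since $k\ge L/8$, this is at least $10^{-7}\Lambda$. ∎

Theorems 1 and 2 together give

$$10^{-7}\Lambda\le\Pi\le8\Lambda^+.$$

*Remark.* The second and third terms of (1) cross at $H=\varphi^2N^3/L$. For shorter deadlines, near-ties are common enough that fading does not improve the order of the loss. The first two upper bounds do not use (2) or independence. Letting $\varphi\to\infty$ therefore shows that the price under arbitrary block fading is $\Theta(\min\{L,\sqrt{NL/H}\})$.

### 5.3 Arbitrary Servers and Utilities

We return to the system of [1], with $M$ servers, arbitrary arrivals and arbitrary processing rates. Let $\mathcal R$ be any causal policy that may re-match in every slot, such as TODG with $\delta=1$. The past in Assumption 1 now includes earlier processing rates and the random bits of $\mathcal R$.

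**Theorem 3.** *Suppose Assumption 1 holds and virtual machines may serve tasks out of FIFO order. There is a $\delta$-periodic policy that simulates $\mathcal R$ and has the following properties.*

1. *It completes only tasks that $\mathcal R$ completes, fewer than $\tau$ slots later.*
2. *Over any whole number of epochs from the start, the expected amount per slot completed by $\mathcal R$ but not by this policy is at most*
$$12M(1+L^2/N)^{1/3}N(\varphi L)^{1/3}H^{-2/3}.$$
3. *It needs at most $(B+1)\delta$ extra buffer space per device–server pair at each end, where $B=(DH/(NM))^{1/3}$.*

*Proof.* When $\mathcal R$ sends a task from device $n$ to server $m$, put it in queue $(n,m)$. These arrivals satisfy Assumption 2. Run SQM on them without its expiry rule. Discard any task that $\mathcal R$ drops.

Call a task *due* from the slot in which $\mathcal R$ processes it until the end of that epoch. If it is still unprocessed then, discard it wherever it is. In every slot, allot to each pair $(n,m)$ as much processing as $\mathcal R$ does. Use this allotment on the pair's due tasks that have reached the server. This gives property 1.

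Fix a pair, and let $Z$ be its amount of due tasks that have been neither processed nor trimmed. If a slot's allotment is fully used, $Z$ does not increase. Otherwise, every task still counted in $Z$ was in queue $(n,m)$ at the start of the slot. That queue never exceeds $(B+1)\delta$. By induction, $Z\le(B+1)\delta$ at the end of every slot.

Every stored task is also stored at the same place by $\mathcal R$, or is in an SQM queue, or is counted in $Z$. This gives property 3.

Apart from trimming, at most $NM(B+1)\delta$ is lost per epoch relative to $\mathcal R$. By Lemma 3 and $B\ge1$, the loss per slot is at most

$$\frac D{B^2}+\frac{2NMB}H=3D^{1/3}\Big(\frac{NM}H\Big)^{2/3},$$

which gives property 2. ∎

For utilities with slopes at most $\beta$, as in [1], the utility gap to $\mathcal R$ is at most $\beta$ times the bound in property 2. Because this policy runs $\mathcal R$ internally, it saves channel reassignments but not computation. Theorem 1 needs no such simulation.

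## 6 Performance Comparison

We now compare weight functions analytically. For $0<\alpha<2$, let $\mathrm{SQM}_\alpha$ be Algorithm 1 with weights $X_{q(e)}^\alpha c_e$ and any $B>0$. The case $\alpha=1$ has linear weights like TODG, but does not include its delay queues.

**Theorem 4.** *Let $N=2$, $L=M=1$, $\varphi=2$ and $H\ge2$. There is an input satisfying Assumptions 1 and 2 on which $\mathrm{SQM}_\alpha$ has loss rate at least $2^{-16}H^{-\alpha/(1+\alpha)}$ for every $B$.*

*Proof.* Put $\kappa=2^{-10}H^{-\alpha/(1+\alpha)}$. Every $2H$ periods, run $\lfloor H/2\rfloor$ pairs of periods and then an outage. Capacities are independent and uniform on the following intervals, so (2) holds with $\varphi=2$.

| Period of the pair | Capacity of device 1 | Capacity of device 2 | Device receiving tasks |
|---|---|---|---|
| First | $[\kappa/16,\kappa/8]$ | $[1/4,1/2]$ | 2 |
| Second | $[\kappa/2,\kappa]$ | $[1/2,1]$ | 1 |

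The indicated device receives tasks at its full capacity in all slots of the period except the first.

Suppose device 2 starts a pair empty. It is not matched in the first period, and it accumulates between $\delta/8$ and $\delta/2$.

Consider first $B\ge1/16$. In the second period, device 2 has weight at least $16^{-\alpha}/2\ge2^{-9}$. Device 1 has $X_1\le H\kappa$, so its weight is at most $(H\kappa)^\alpha\kappa\le2^{-10}$. Device 2 is therefore served and emptied, and the argument repeats. In each pair, device 1 receives at least $\delta\kappa/4$ and is offered at most $\delta\kappa/8$. The difference is lost by the end of the outage.

Now let $B<1/16$. If device 2 is not served in the first period of a pair, at least $\delta/16$ is trimmed. If it is served, it was nonempty, and it ends that period nonempty or empty according to whether its initial backlog exceeded one slot's capacity. To cover this case on the same input, put device 2 in the following additional situation once per outage. After the first $H$ outage periods, when both queues are empty, insert $H$ periods and then a further outage of $H$ periods. In the inserted periods, both capacities are uniform on $[1/2,1]$, and a fair coin selects the device that receives tasks at full capacity after the first slot. With probability at least $1/2$, that device is unmatched and at least $\delta/4-\delta/16\ge\delta/8$ is trimmed.

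With this insertion, take the cycle to consist of the $\lfloor H/2\rfloor$ pairs and the three blocks of $H$ periods. For $B<1/16$, the loss rate is at least $1/64$. Making the insertion in only one cycle out of four gives an average cycle length of at most $5H/2$ periods. The loss rate is then at least $1/160$ for $B<1/16$. For $B\ge1/16$, using $\lfloor H/2\rfloor\ge H/3$, it is at least

$$\frac{(H/3)(\kappa/8)}{5H/2}=\frac{\kappa}{60}.$$

Both bounds exceed $2^{-16}H^{-\alpha/(1+\alpha)}$. ∎

Since $\alpha/(1+\alpha)<2/3$ for $\alpha<2$, the square is the smallest power for which Algorithm 1 attains the optimal exponent.

## 7 Conclusion

Under smooth block fading, admissible arrivals and fast servers, holding each channel assignment for $\delta\ge2$ slots costs $\Theta((\delta/\tau)^{2/3})$ per slot in the worst case, for every fixed network with at least two devices. Squared backlogs attain this order with one matching computation per period.

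Two questions remain. When $N<L^2$ and $H>\varphi^2N^3/L$, our bounds differ by up to a factor of order $(1+L^2/N)^{1/3}$, which comes from long alternating paths and cycles. Also, the lower bound uses long outages and channel-dependent arrivals. We do not know the optimal exponent when either is excluded.
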